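\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,xcolor}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\TV}{TV}

\title{Two Passes Make Deletions Free:\\ From Static Sketches of Linear Queries to Dynamic Streaming Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

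\begin{document}

\begin{titlepage}
\maketitle
\begin{abstract}
Many data summaries estimate the coordinates of $Ax$, where $x \in \Z_{\geq 0}^N$ lists the multiplicities of the items and each row of $A$ is a query. The smallest summaries are often built by discrepancy methods, which cannot undo an insertion. For instance, halfspace counts in $\R^d$ can be summarized with error $\epsilon \|x\|_1$ in $\wt{O}(\epsilon^{-2d/(d+1)})$ bits, while the standard method for streams with deletions is a random sample of size about $\epsilon^{-2}$.

We show that a second pass removes this gap for every matrix $A$ with bounded entries. If any $s$-bit static sketch answers each query with error $\epsilon \|x\|_1$, then so does a two-pass algorithm that keeps $\wt{O}(s)$ bits over a stream of insertions and deletions. The overhead does not depend on the number of queries. For nonnegative $A$ and relative error $\epsilon$, the same holds with logarithmically many passes. For range spaces, two passes suffice to output an $\epsilon$-approximation whose size matches the discrepancy bound up to logarithmic factors. The second pass cannot be dropped: counting points in halfplanes takes $\Omega(\epsilon^{-2})$ bits in one pass and $\wt{O}(\epsilon^{-4/3})$ bits in two. Our algorithms share one step with the streaming attention method of Addanki, Li, Song and Yang, which folds a stream into a low-rank factorization one token at a time. We construct the factorization from a random sample of the input.
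\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

Range counts, kernel densities, empirical losses and the denominators of softmax attention are all sums over the items of a data set. If $x_i$ is the multiplicity of item $i$ and $A_{j,i}$ is its contribution to query $j$, then the answer to that query is $(Ax)_j$. When the entries of $A$ are bounded, a random sample of $O(\epsilon^{-2})$ items estimates each answer to within $\epsilon \|x\|_1$.

One can often do much better than sampling. For halfspaces in $\R^d$, a well-chosen set of $O(\epsilon^{-2d/(d+1)})$ points suffices \cite{m95}. For the hinge loss the optimal exponent is $2d/(d+3)$ \cite{llw23}. Our benchmark is the best summary of any kind, built with full access to the data.

\begin{definition}[Static Sketch]\label{def:static}
Let $A \in \R^{M \times N}$, $\epsilon \in (0,0.01)$ and $s \geq 1$. An $s$-bit static sketch consists of an encoder and a decoder that share free random bits. The encoder maps any $x \in \Z_{\geq 0}^N$ with $\|x\|_1 \leq N/\epsilon$ to $s$ bits. For every such $x$ and every $j \in [M]$, with probability at least $0.9$, the decoder estimates $(Ax)_j$ with error at most
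\begin{itemize}
    \item $\epsilon \|x\|_1$ for an \emph{additive} sketch, where we assume $A \in [-1,1]^{M \times N}$;
    \item $\epsilon (Ax)_j$ for a \emph{relative} sketch, where we assume that $A$ is nonnegative.
\end{itemize}
\end{definition}

Summaries made of selected points can usually be maintained under insertions \cite{bceg07,ach+13}. Deletions are harder, since the selected points may all be deleted later. Keeping separate summaries of the insertions and the deletions gives an error proportional to the length of the stream, which can be far larger than $\|x\|_1$. A random sample can be maintained under deletions \cite{fis08}, and for halfspaces on a large grid its size $\wt{O}(\epsilon^{-2})$ is the best dynamic bound that we know of. This leads to the question of this paper:
\begin{center}
{\it Can a stream with deletions be summarized in as little space as a static data set,\\ and how many passes does this take?}
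\end{center}

\begin{definition}[Linear Queries in a Dynamic Stream]\label{def:stream}
The vector $x \in \Z^N$ starts at zero, receives at most $L \geq 2$ updates $x_i \gets x_i \pm 1$, and is nonnegative at all times. The algorithm knows $A$ and reads the stream in one or more passes. After the last pass it receives $j \in [M]$ and estimates $(Ax)_j$. Its space is the number of bits that it keeps between updates. The computation that processes an update or answers a query is unrestricted.
\end{definition}

Our approach shares one step with the streaming attention algorithm of Addanki, Li, Song and Yang \cite{alsy23}. That algorithm replaces the attention matrix by a product $U_1 U_2^\top$ in which each row of $U_2$ is computed from a single token. The stream is then folded into a few linear counters, and a sparse answer is produced at the end. For self-attention, where the normalization depends on the whole input, those authors use a second pass. Linear counters tolerate deletions, so such a factorization suits our question. However, the factorization in \cite{alsy23} comes from the polynomial method \cite{as23} and needs a smooth kernel. We show that a small static sketch is enough to produce a factorization. It is computed from a sample taken in the first pass, and it is accurate on average over the items that survive.

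\subsection{Our Result}

Below, $\wt{O}(\cdot)$ hides factors polynomial in $\log(sNL/\epsilon)$.

\begin{theorem}[Main Result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
If $A$ has an $s$-bit additive static sketch, then a two-pass dynamic streaming algorithm (Algorithm~\ref{alg:main}) uses $\wt{O}(s)$ bits and outputs $y \in \R^N$ such that
\begin{itemize}
    \item $y$ is $O(s \log^3 (2s))$-sparse;
    \item for each $j \in [M]$, $|(Ay)_j - (Ax)_j| \leq \epsilon \|x\|_1$ with probability $0.99$.
\end{itemize}
\end{theorem}

When $L \geq N/\epsilon$, the final memory of any streaming algorithm is a static sketch. So for every $A$ this space bound is optimal up to logarithmic factors, and further passes do not help. We also treat relative error.

\begin{theorem}[Relative error, informal version of Theorem~\ref{thm:relative}]\label{thm:relative_informal}
If $A$ has an $s$-bit relative static sketch, then relative error $\epsilon$ is achievable in a dynamic stream with $r+1$ passes and $\wt{O}(s L^{1/r})$ bits. In particular, $O(\log L)$ passes and $\wt{O}(s)$ bits suffice.
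\end{theorem}

The number of passes in Theorem~\ref{thm:informal} is optimal.

\begin{theorem}[One pass, informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Counting points in halfplanes with error $\epsilon \|x\|_1$ in one pass requires $\Omega(\epsilon^{-2})$ bits. This holds on a grid of side $O(\epsilon^{-2})$ and for dynamic streams of length $\poly(1/\epsilon)$.
\end{theorem}

Here are three consequences, for constant $d \geq 2$ and for points and queries whose coordinates have logarithmically many bits.
\begin{itemize}
    \item {\bf Halfspaces.} Two passes and $\wt{O}(\epsilon^{-2d/(d+1)})$ bits suffice, and the output can be an $\epsilon$-approximation made of input points (Corollary~\ref{cor:approx}). In one pass, the $\epsilon^{-2}$ dependence of sampling \cite{fis08} is optimal.
    \item {\bf Hinge loss.} Two passes achieve the optimal static size $\wt{O}(\epsilon^{-2d/(d+3)})$ of \cite[Theorem 1.7]{llw23}.
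    \item {\bf $\ell_p$ subspace sketches.} For a constant integer $p \geq 1$, $O(\log L)$ passes over row insertions and deletions achieve the static size $\wt{O}(\epsilon^{-2(d-1)/(d+2p)})$ of \cite[Theorem 1.3]{llw23}.
\end{itemize}

Section~\ref{sec:related} describes earlier work and the ideas that we borrow. Section~\ref{sec:preli} collects the tools and builds the factorization. Section~\ref{sec:analysis} proves the main theorem, and then turns to relative error, $\epsilon$-approximations and the lower bound.

\section{Related Work}\label{sec:related}

\paragraph{Summaries of Linear Queries}
Merge-and-reduce turns discrepancy bounds into insertion-only algorithms \cite{bceg07,ach+13,kl19}, and discrepancy also gives lower bounds on the size of summaries \cite{wy18}. The closest general result for streams with deletions is due to Bulanek, Kumar, Meka, Nelson and Sarlos \cite{bkm+26}. Their algorithm makes one pass, and its space is governed by the norms of a factorization of the entire query matrix. By Theorem~\ref{thm:lower_informal}, no one-pass method can match static sketches in general. We only factor submatrices with $\wt{O}(s)$ columns. For particular problems one pass can be enough, as was recently shown for cut sketches of graphs \cite{lnsw26}.

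\paragraph{Streaming Algorithms and Linear Sketches}
One-pass algorithms that handle deletions can be simulated by linear sketches under suitable conditions \cite{lnw14,hly19,jly26}, although this can fail for short or bounded streams \cite{kp20}. Lemma~\ref{lem:hidden} is a statement of this kind. It uses many random blocks of updates, as in \cite{hly19}, and we prove the version that we need.

\paragraph{Sources of Our Techniques}
Lemma~\ref{lem:lowrank} combines the maximal-volume principle \cite{gt01} with a volume bound in the style of \cite{lsv86}. Writing a column in terms of sampled columns is the Nystr\"om method \cite{ws01}. We analyze it by leaving one sample out, as in \cite{hlw94,clm+15}. Correcting an approximation by sampling its residual is the method of control variates, which is used with learned kernel approximations in \cite{ogc17}. The rounds in Theorem~\ref{thm:relative} follow the sample-and-filter pattern of \cite{c95,lmsv11}. Lemma~\ref{lem:reweight} uses symmetrization with an offset \cite{lrs15}.

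\section{Preliminary}\label{sec:preli}

\paragraph{Notations.}
We write $[n] = \{1,\dots,n\}$, $e_i$ for the $i$-th standard basis vector and $\one$ for the all-ones vector. A vector is $k$-sparse if it has at most $k$ nonzero entries. We regard $a \in \R^N$ as a function on items. For a list $S = (i_1,\dots,i_m)$, possibly with repetitions, we put $a_S = (a(i_1),\dots,a(i_m))$, and $S - t$ is the list with its $t$-th entry removed. A $k$-minor is the determinant of a $k \times k$ submatrix. Total variation distance is denoted by $\TV$. Information is measured in nats, and $\log$ has base $2$.

We use the following fact several times. For a positive semidefinite matrix $C$ and $\theta > 0$,
\begin{align}\label{eq:ridge}
(\theta I + C)^{-1} C (\theta I + C)^{-1} \preceq \frac{1}{4\theta} I,
\end{align}
because $z/(\theta+z)^2 \leq 1/(4\theta)$ for $z \geq 0$.

\subsection{Sampling from a Dynamic Stream}

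\begin{lemma}[Perfect $\ell_1$ sampling, \cite{jw18}]\label{lem:sampler}
For $\delta \in (0,1/2)$, there is a one-pass dynamic streaming algorithm with $O(\log^3 (NL/\delta))$ bits of space with the following guarantee. If $x \neq 0$, its output is within total variation distance $\delta$ of an item drawn from $x/\|x\|_1$.
\end{lemma}

This is the high-probability sampler of \cite{jw18}, with the universe padded to size $NL/\delta$. When we run $n$ independent samplers we set $\delta = 0.001/n$. We then treat all samples as exact and add $0.001$ to the failure probability.

\subsection{Factorization and Discrepancy}

For a real matrix $B$, let $\gamma_2(B)$ be the least $\gamma$ such that $B_{j,i} = \langle g_j, v_i \rangle$ for some vectors with $\|g_j\|_2 \leq \gamma$ and $\|v_i\|_2 \leq 1$. The discrepancy of $B$ is the minimum of $\|B\sigma\|_\infty$ over sign vectors $\sigma$. Its maximum over all subsets of the columns is $\herdisc(B)$.

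\begin{lemma}\label{lem:known}
Let $B \in \R^{M \times n}$.
\begin{itemize}
    \item {\bf Part 1} \cite{lss08}. $\gamma_2(B)$ is the maximum trace norm of $\diag(p)^{1/2} B \diag(q)^{1/2}$ over probability vectors $p$ and $q$.
    \item {\bf Part 2} \cite{lsv86}. Every $k$-minor of $B$ has absolute value at most $(2\herdisc(B))^k$.
    \item {\bf Part 3} \cite{lsv86}. For each $w \in [0,1]^n$ there is $z \in \{0,1\}^n$ with $\|B(w-z)\|_\infty \leq 2\herdisc(B)$.
    \item {\bf Part 4} \cite{b98,mnt20}. $\herdisc(B) = O(\gamma_2(B) \sqrt{\log (2M)})$.
\end{itemize}
\end{lemma}

The next bound is from \cite{mnt20}. We include its short proof to fix the constant.

\begin{lemma}\label{lem:gamma}
If $B$ has at most $m$ columns and, for every $k$, its $k$-minors are at most $\lambda^k$ in absolute value, then $\gamma_2(B) \leq e \lambda (1 + \ln m)$.
\end{lemma}
\begin{proof}
Let $\sigma_1 \geq \sigma_2 \geq \cdots$ be the singular values of $\diag(p)^{1/2} B \diag(q)^{1/2}$. By the Cauchy--Binet formula,
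\begin{align*}
\sigma_k^{2k} \leq \sigma_1^2 \cdots \sigma_k^2 \leq \sum_{|I| = |J| = k} \det(B_{I,J})^2 \prod_{j \in I} p_j \prod_{i \in J} q_i \leq \frac{\lambda^{2k}}{(k!)^2}.
\end{align*}
Hence $\sigma_k \leq e\lambda/k$. Sum over $k \leq m$ and apply Part 1 of Lemma~\ref{lem:known}.
\end{proof}

\subsection{Removing a Low-Rank Part}

A small sketch bounds the minors of $A$ whose order is somewhat larger than $s$. The smaller minors need not obey the same bound. We show that they do once a fixed low-rank matrix is subtracted.

\begin{lemma}\label{lem:lowrank}
Suppose that
\begin{itemize}
    \item $A \in [-1,1]^{M \times N}$ has an $s$-bit additive static sketch with accuracy $\epsilon$;
    \item $m = \lceil C_0 s \log(2s) \rceil$ for a sufficiently large absolute constant $C_0$;
    \item $\lambda = 16 \epsilon m$.
\end{itemize}
Then there are a set $J \subseteq [N]$ with $|J| < m$ and vectors $c(1),\dots,c(N) \in [-1,1]^N$ supported on $J$ with the following property. Let $B$ be the matrix with columns $B_{*,i} = A(e_i - c(i))$. For all $k \leq m$, every $k$-minor of $B$ is at most $\lambda^k$ in absolute value.
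\end{lemma}
\begin{proof}
{\bf Minors of order between $m$ and $2m$.}
Let $P$ be a $k \times k$ submatrix of $A$ with $m \leq k \leq 2m$. Medians of $O(\log k)$ independent sketches give a sketch of $s' = O(s \log k)$ bits that is correct on all $k$ rows of $P$ at once with probability at least $1/2$. By the choice of $C_0$, we have $s' + 1 < k$.

Let $z$ lie in the simplex $\{z \in \R_{\geq 0}^k : \|z\|_1 \leq 1\}$, which has volume $1/k!$. Give the columns of $P$ the multiplicities $x = \lfloor (k/\epsilon) z \rfloor$. Then $\|x\|_1 \leq k/\epsilon \leq N/\epsilon$ and $\|P((\epsilon/k) x - z)\|_\infty \leq \epsilon$. So a correct sketch of $x$ determines $Pz$ to within $2\epsilon$ in every coordinate.

Fix the random bits so that the sketch is correct on at least half of the simplex. The image of this half under $P$ is covered by $2^{s'}$ cubes of side $4\epsilon$. Therefore
\begin{align}\label{eq:minor}
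|\det P| \leq 2^{s'+1} k! \, (4\epsilon)^k < (8 \epsilon k)^k \leq \lambda^k.
\end{align}

{\bf Choice of $J$.}
Among all square submatrices of order $k_0 \leq 2m$, choose $P = A_{I,J}$ maximizing $|\det P|/\lambda^{k_0}$. The empty submatrix is allowed and has determinant $1$. The maximum is thus at least $1$, and Eq.~\eqref{eq:minor} forces $k_0 < m$. Let $c(i)$ equal $P^{-1} A_{I,i}$ on $J$ and zero elsewhere. By Cramer's rule and maximality, its entries lie in $[-1,1]$.

Now $B = A - A_{*,J} P^{-1} A_{I,*}$ vanishes on the rows in $I$ and on the columns in $J$. Let $I'$ and $J'$ have size $k \leq m$ and be disjoint from $I$ and $J$ respectively. Then
\begin{align*}
|\det B_{I',J'}| = \frac{|\det A_{I \cup I', J \cup J'}|}{|\det P|} \leq \lambda^k,
\end{align*}
where the first step is the Schur complement formula, and the second step uses maximality and $k_0 + k \leq 2m$.
\end{proof}

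\subsection{Features from a Random Sample}

The next lemma takes the place of the polynomial method. It assigns to each item a short feature vector, which depends only on that item and on a list $T$ of sampled items.

\begin{lemma}\label{lem:features}
Suppose that
\begin{itemize}
    \item $B \in \R^{M \times N}$ and $m \geq 2$;
    \item every submatrix of $B$ with at most $m$ columns has $\gamma_2$ at most $\gamma$.
\end{itemize}
Then to each list $T = (i_1,\dots,i_{m-1})$ and each item $i$ we can assign $\psi_T(i) \in \R^{m-1}$ so that, with $\rho_T(j,i) := B_{j,i} - \sum_{t < m} \psi_T(i)_t B_{j,i_t}$, the following hold.
\begin{itemize}
    \item {\bf Part 1.} $\|\psi_T(i)\|_2 \leq 1/2$.
    \item {\bf Part 2.} For every distribution $\mu$ on $[N]$ and every $j \in [M]$, if $i$ and the entries of $T$ are drawn independently from $\mu$, then $\E[\rho_T(j,i)^2] \leq \gamma^2/m$.
\end{itemize}
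\end{lemma}
\begin{proof}
For every set of at most $m$ items, fix one factorization of the corresponding columns of $B$, with $\|g_j\|_2 \leq \gamma$ and $\|v_i\|_2 \leq 1$. Given $T$ and $i$, use the factorization of the set $\{i_1,\dots,i_{m-1},i\}$ and define
\begin{align*}
C_T := \sum_{t<m} v_{i_t} v_{i_t}^\top, \qquad \psi_T(i)_t := v_{i_t}^\top (I + C_T)^{-1} v_i .
\end{align*}
Different items $i$ may use different factorizations.

{\bf Proof of Part 1.} We have $\|\psi_T(i)\|_2^2 = v_i^\top (I+C_T)^{-1} C_T (I+C_T)^{-1} v_i \leq 1/4$ by Eq.~\eqref{eq:ridge}.

{\bf Proof of Part 2.} Since $v_i - \sum_t \psi_T(i)_t v_{i_t} = (I + C_T)^{-1} v_i$, we have $\rho_T(j,i) = g_j^\top (I+C_T)^{-1} v_i$.

Fix a list $S = (i_1,\dots,i_m)$. All $m$ pairs $(S-t, i_t)$ use the same factorization. Put $C = \sum_{t \leq m} v_{i_t} v_{i_t}^\top$. The Sherman--Morrison formula gives
\begin{align*}
(I + C_{S-t})^{-1} v_{i_t} = \big(1 + v_{i_t}^\top (I + C_{S-t})^{-1} v_{i_t}\big) \cdot (I + C)^{-1} v_{i_t},
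\end{align*}
and the scalar factor lies in $[1,2]$. Hence
\begin{align*}
\sum_{t=1}^m \rho_{S-t}(j,i_t)^2
\leq 4 \sum_{t=1}^m \big(g_j^\top (I+C)^{-1} v_{i_t}\big)^2
= 4 g_j^\top (I+C)^{-1} C (I+C)^{-1} g_j
\leq \gamma^2,
\end{align*}
where the last step follows from Eq.~\eqref{eq:ridge}. When the entries of $S$ are independent draws from $\mu$, each of the $m$ terms on the left has expectation $\E[\rho_T(j,i)^2]$.
\end{proof}

\section{Analysis}\label{sec:analysis}

Take $m,\lambda,J,c,B$ from Lemma~\ref{lem:lowrank}. By Lemma~\ref{lem:gamma}, Lemma~\ref{lem:features} applies to $B$ with $\gamma = e\lambda(1+\ln m)$. For a list $T = (i_1,\dots,i_{m-1})$, define
\begin{align}\label{eq:u}
u_T(i) := c(i) + \sum_{t<m} \psi_T(i)_t \, (e_{i_t} - c(i_t)) \in \R^N .
\end{align}
This vector is supported on $J \cup T$, and
\begin{align}\label{eq:residual}
\big(A(e_i - u_T(i))\big)_j = \rho_T(j,i).
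\end{align}
In the notation of \cite{alsy23}, we approximate $A$ by $U_1 U_2^\top$, where $U_1$ consists of the columns of $A$ in $J \cup T$ and the $i$-th row of $U_2$ is $u_T(i)$.

\begin{algorithm}[!ht]
\caption{Two-pass algorithm for linear queries with additive error.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{TwoPass}{$A, \epsilon$} \Comment{Theorem~\ref{thm:formal}}
    \State $n \gets \lceil 10^7 m (1 + \ln m)^2 \rceil$
    \State {\color{blue}/* First pass: sample the surviving items */}
    \State Count $F \gets \|x\|_1$, and return $0$ if $F = 0$
    \State Draw independent lists $T$ of $m-1$ items and $T'$ of $n$ items from $x/F$ \Comment{Lemma~\ref{lem:sampler}}
    \State {\color{blue}/* Second pass: accumulate the features */}
    \State $z \gets 0$ \Comment{Only the coordinates in $J \cup T$ are stored}
    \For{each update $x_i \gets x_i + \sigma$}
        \State Let $\wt{u}_T(i)$ be $u_T(i)$ rounded entrywise to multiples of $\epsilon/(4m)$ \Comment{Eq.~\eqref{eq:u}}
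        \State $z \gets z + \sigma \, \wt{u}_T(i)$
    \EndFor
    \State {\color{blue}/* Correct by the sampled residual */}
    \State \Return $y \gets z + \frac{F}{n} \sum_{i \in T'} (e_i - u_T(i))$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Suppose that
\begin{itemize}
    \item $A \in [-1,1]^{M \times N}$ has an $s$-bit additive static sketch with accuracy $\epsilon$;
    \item $x$ is given by a dynamic stream of length at most $L$.
\end{itemize}
Then Algorithm~\ref{alg:main} makes two passes, uses
\begin{align*}
O\big(s \log^3(2s) \log^3(sNL/\epsilon)\big)
\end{align*}
bits, and outputs $y \in \R^N$ such that
\begin{itemize}
    \item $y$ is $O(s \log^3(2s))$-sparse;
    \item for each $j \in [M]$, $|(Ay)_j - (Ax)_j| \leq \epsilon \|x\|_1$ with probability at least $0.99$.
\end{itemize}
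\end{theorem}

\begin{proof}
Assume $F > 0$ and let $\mu = x/F$. An insertion and a deletion of the same item cancel exactly in $z$, so the second pass ends with $z = \sum_i x_i \wt{u}_T(i)$.

{\bf Proof of Space Requirement.}
The first pass runs $m - 1 + n = O(s \log^3(2s))$ samplers, each of $O(\log^3(sNL))$ bits. The second pass keeps $T$, $T'$, $F$ and fewer than $2m$ counters. By Part 1 of Lemma~\ref{lem:features},
\begin{align*}
\|u_T(i)\|_\infty \leq 1 + 2\|\psi_T(i)\|_1 \leq 1 + \sqrt{m},
\end{align*}
so each counter needs $O(\log(mL/\epsilon))$ bits. The output is supported on $J \cup T \cup T'$.

{\bf Proof of Error Guarantees.}
Let $y^*$ be the output that we would obtain without rounding. Then
\begin{align}\label{eq:round}
\|A(y - y^*)\|_\infty \leq \|y - y^*\|_1 \leq F \cdot 2m \cdot \frac{\epsilon}{4m} = \frac{\epsilon F}{2}.
\end{align}
By Eq.~\eqref{eq:residual},
\begin{align*}
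(Ay^* - Ax)_j = F \cdot \Big( \frac1n \sum_{i \in T'} \rho_T(j,i) - \E_{i \sim \mu} [\rho_T(j,i)] \Big).
\end{align*}
It follows that
\begin{align*}
\E[(Ay^* - Ax)_j^2]
\leq & ~ \frac{F^2}{n} \E_{T,i}[\rho_T(j,i)^2] \\
\leq & ~ \frac{F^2 \gamma^2}{mn} \\
\leq & ~ 2 \cdot 10^{-4} \cdot \epsilon^2 F^2,
\end{align*}
where the first step holds because, given $T$, the entries of $T'$ are independent draws from $\mu$, the second step is Part 2 of Lemma~\ref{lem:features}, and the third step uses $\gamma = 16 e \epsilon m (1+\ln m)$ and the value of $n$.

{\bf Proof of Failure Probability.}
By Chebyshev's inequality, $|(Ay^* - Ax)_j| > \epsilon F/2$ has probability at most $0.001$. The samplers contribute another $0.001$. Together with Eq.~\eqref{eq:round}, this proves the theorem.
\end{proof}

\subsection{A General Result: Relative Error}

For relative error we read the features directly from the sketch. We sketch a random half of a list, and use the covariance of that half given the sketch to predict each entry from the others. The prediction is available for most items. The remaining items are passed to the next round.

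\begin{lemma}\label{lem:posterior}
Suppose that
\begin{itemize}
    \item $A \in \R_{\geq 0}^{M \times N}$ has an $s$-bit relative static sketch with accuracy $\epsilon$;
    \item $2 \leq m \leq N$, and $s' = \lceil C_1 s \log(1/\epsilon) \rceil$ for a sufficiently large absolute constant $C_1$.
\end{itemize}
Then for each list $T$ of $m-1$ items we can declare some items \emph{covered by $T$}, and assign $\psi_T(i) \in [-2,2]^{m-1}$ to each covered item, with the following properties. For a row $a$ of $A$, let $\rho_T(i) := a(i) - \langle a_T, \psi_T(i) \rangle$ if $i$ is covered by $T$, and $\rho_T(i) := 0$ otherwise. For every list $S = (i_1,\dots,i_m)$:
\begin{itemize}
    \item {\bf Part 1.} There are at most $4s'$ indices $t$ for which $i_t$ is not covered by $S-t$.
    \item {\bf Part 2.} For every row $a$, $\sum_{t=1}^m \rho_{S-t}(i_t)^2 \leq 32 \epsilon^2 \|a_S\|_1^2$.
    \item {\bf Part 3.} For every row $a$, if $i_t$ is covered by $S-t$, then $\|a_S\|_1 \leq 6 \|a_{S-t}\|_1$.
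\end{itemize}
\end{lemma}
\begin{proof}
By taking medians, we obtain an $s'$-bit sketch that fails on each query with probability at most $\epsilon^2$. Let $X$ be uniform in $\{\pm 1\}^m$. Apply this sketch to $\sum_{t : X_t = 1} e_{i_t}$, and let $\Pi$ consist of the result and the shared random bits. Define
\begin{align*}
\Gamma = \Gamma(S) := \E[\Cov(X \mid \Pi)] \in \R^{m \times m}.
\end{align*}
The law of total covariance gives $0 \preceq \Gamma \preceq I$. Permuting $S$ permutes the rows and columns of $\Gamma$ in the same way.

Given $T$ and $i$, take $S = (T,i)$. Declare $i$ covered if $\Gamma_{m,m} \geq 1/2$, and in that case put $\psi_T(i)_t := -\Gamma_{m,t}/\Gamma_{m,m} \in [-2,2]$. For any list $S$, it follows that $i_t$ is covered by $S-t$ exactly when $\Gamma_{t,t} \geq 1/2$, and then
\begin{align*}
\rho_{S-t}(i_t) = (\Gamma a_S)_t / \Gamma_{t,t}.
\end{align*}

{\bf Proof of Part 1.} We have
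\begin{align*}
\sum_{t} (1 - \Gamma_{t,t}) = \sum_t \E\big[\E[X_t \mid \Pi]^2\big] \leq 2 \sum_t I(X_t ; \Pi) \leq 2 I(X;\Pi) \leq 2s',
\end{align*}
where the second step is Pinsker's inequality, the third step uses the independence of the $X_t$, and the last step holds because the random bits are independent of $X$. Every term on the left is nonnegative, and an uncovered index contributes more than $1/2$.

{\bf Proof of Part 2.} The true answer to the query $a$ is $(\|a_S\|_1 + \langle a_S, X \rangle)/2$, which lies in $[0,\|a_S\|_1]$. Clipped to this interval, the decoder's estimate has mean squared error at most $2\epsilon^2 \|a_S\|_1^2$. The conditional mean given $\Pi$ does at least as well, so
\begin{align*}
\|\Gamma a_S\|_2^2 \leq a_S^\top \Gamma a_S = \E[\Var(\langle a_S, X \rangle \mid \Pi)] \leq 8 \epsilon^2 \|a_S\|_1^2 .
\end{align*}
Dividing by $\Gamma_{t,t}^2 \geq 1/4$ on the covered indices gives the claim.

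{\bf Proof of Part 3.} By Part 2 and $\|\psi_{S-t}(i_t)\|_\infty \leq 2$,
\begin{align*}
\|a_S\|_1 = a(i_t) + \|a_{S-t}\|_1 \leq |\rho_{S-t}(i_t)| + 3\|a_{S-t}\|_1 \leq 6\epsilon \|a_S\|_1 + 3 \|a_{S-t}\|_1 .
\end{align*}
The claim follows because $6\epsilon \leq 1/2$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:relative_informal}]\label{thm:relative}
Suppose that
\begin{itemize}
    \item $A \in \R_{\geq 0}^{M \times N}$ has an $s$-bit relative static sketch with accuracy $\epsilon$;
    \item $x$ is given by a dynamic stream of length at most $L$;
    \item $r$ is an integer with $1 \leq r \leq \lceil \log L \rceil$.
\end{itemize}
Then an algorithm with $r+1$ passes and $s L^{1/r} \poly(\log(sNL/\epsilon))$ bits outputs $y \in \R^N$ such that
\begin{itemize}
    \item $y$ is $O(r^4 s L^{1/r} \log(1/\epsilon))$-sparse;
    \item for each $j \in [M]$, $|(Ay)_j - (Ax)_j| \leq \epsilon (Ax)_j$ with probability at least $0.99$.
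\end{itemize}
\end{theorem}
\begin{proof}
Let $m = \lceil 4s'(1000L)^{1/r} \rceil$ and $n = 10^{13} r^3 m$. If $m > N$, we store $x$ exactly. Otherwise we use Lemma~\ref{lem:posterior}, and write $u_T(i) = \sum_t \psi_T(i)_t e_{i_t}$ for a covered item $i$.

Put $x^{(1)} = x$. For $k = 1,\dots,r$, round $k$ has two steps.
\begin{itemize}
    \item In pass $k$, count $F_k = \|x^{(k)}\|_1$. Draw lists $T_k$ of $m-1$ items and $T_k'$ of $n$ items from $\mu_k = x^{(k)}/F_k$. If $F_k = 0$, this round and all later rounds contribute zero.
    \item In pass $k+1$, accumulate $\sum_{i \text{ covered}} x_i^{(k)} \psi_{T_k}(i)$, where covered means covered by $T_k$. Let $x^{(k+1)}$ be the restriction of $x^{(k)}$ to the other items.
\end{itemize}
An update of item $i$ belongs to $x^{(k)}$ exactly when none of $T_1,\dots,T_{k-1}$ covers $i$. These lists are known before pass $k$, so the steps can be carried out. The output is $y = \sum_k y_k$, where
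\begin{align*}
y_k := \sum_{i \text{ covered}} x^{(k)}_i u_{T_k}(i) + \frac{F_k}{n} \sum_{i \in T_k', \ i \text{ covered}} (e_i - u_{T_k}(i)).
\end{align*}
In the accumulated sum, the entries of $\psi_{T_k}(i)$ are rounded to multiples of $\epsilon/(2mL)$.

{\bf Proof of Space Requirement.}
There are $O(r^4 m)$ samplers and $O(rm)$ counters of $O(\log(mL/\epsilon))$ bits. The output is supported on the sampled items.

{\bf Proof of Error Guarantees.}
Fix a row $a$. Every sampled item $i$ has $x_i \geq 1$, so $\|a_{T_k}\|_1 \leq m \langle a,x \rangle$. Each item is accumulated in at most one round. Hence rounding changes $\langle a,y \rangle$ by at most $L \cdot \frac{\epsilon}{2mL} \cdot m \langle a,x \rangle = \epsilon \langle a,x \rangle /2$. From now on we analyze the unrounded output. The error of round $k$ is
\begin{align*}
\xi_k := \langle a, y_k \rangle - \langle a, x^{(k)} - x^{(k+1)} \rangle = F_k \Big( \frac1n \sum_{i \in T_k'} \rho_{T_k}(i) - \E_{i \sim \mu_k}[\rho_{T_k}(i)] \Big).
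\end{align*}

Condition on the earlier rounds. Let $\bar a = \langle a, \mu_k \rangle$ and $\beta = 1000r$. Let $\chi(T)$ be the indicator of $\|a_T\|_1 \leq \beta m \bar a$. By Markov's inequality, $\Pr[\chi(T_k) = 0] \leq 1/\beta$. For every list $S$ of $m$ items,
\begin{align*}
\sum_{t=1}^m \chi(S-t) \rho_{S-t}(i_t)^2 \leq 32 \epsilon^2 (6 \beta m \bar a)^2 .
\end{align*}
Indeed, if some term is nonzero, then Part 3 of Lemma~\ref{lem:posterior} gives $\|a_S\|_1 \leq 6\beta m \bar a$, and Part 2 applies. When $S$ consists of independent draws from $\mu_k$, the $m$ terms have equal expectations. Therefore
\begin{align*}
\E[\chi(T_k) \xi_k^2] \leq \frac{F_k^2}{n} \cdot 1152 \beta^2 \epsilon^2 m \bar a^2 \leq \frac{2 \cdot 10^{-4}}{r} \epsilon^2 \langle a,x \rangle^2,
\end{align*}
where the second step uses $F_k \bar a = \langle a, x^{(k)} \rangle \leq \langle a,x \rangle$. Given the earlier rounds and $T_k$, the variable $\chi(T_k)\xi_k$ has mean zero. These variables are thus orthogonal, and their sum has second moment at most $2 \cdot 10^{-4} \epsilon^2 \langle a,x \rangle^2$.

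{\bf Proof of Failure Probability.}
By Part 1 of Lemma~\ref{lem:posterior} and symmetry, a fresh draw from $\mu_k$ is uncovered with probability at most $4s'/m$. Hence $\E[\|x^{(r+1)}\|_1] \leq L (4s'/m)^r \leq 0.001$. Since $x^{(r+1)}$ is an integer vector, it is nonzero with probability at most $0.001$. Each of the following events also has probability at most $0.001$: some $\chi(T_k)$ is zero; $|\sum_k \chi(T_k) \xi_k| > \epsilon \langle a,x \rangle/2$; the samplers fail. Outside these four events, the total error is at most $\epsilon \langle a,x \rangle$.
\end{proof}

\subsection{Recovering an \texorpdfstring{$\epsilon$}{epsilon}-Approximation}

The vector $y$ in Theorem~\ref{thm:formal} can have negative entries. For range spaces we can return an unweighted list of input points. The reason is that a random sample already contains a good list, and the estimates from Algorithm~\ref{alg:main} let us recognize one.

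\begin{lemma}\label{lem:reweight}
Suppose that
\begin{itemize}
    \item $A \in [-1,1]^{M \times N}$, and every submatrix with at most $n$ columns has $\gamma_2$ at most $\gamma'$, where $\gamma' \geq 1$;
    \item $S = (i_1,\dots,i_n)$ consists of independent draws from a distribution $\mu$.
\end{itemize}
Then
\begin{align*}
\E\Big[ \min_{w \in [0,1]^n} \Big\| A\mu - \frac2n \sum_{t=1}^n w_t A_{*,i_t} \Big\|_\infty \Big] = O\Big( \frac{\gamma'}{n} \sqrt{\log(2n) \log(2M)} \Big).
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal{F}$ be the convex hull of the rows of $A$ and their negatives. Write $\mu f$ for the mean of $f$ under $\mu$, and $\mu_S f$ for its mean over $S$. Let $\phi(z) = z + |z|/2$. By the minimax theorem, the minimum in the statement equals
\begin{align*}
\max_{f \in \mathcal{F}} \big( \mu f - \mu_S (f + |f|) \big) = \max_{f \in \mathcal{F}} \Big( (\mu - \mu_S) \phi(f) - \frac12 (\mu + \mu_S) |f| \Big).
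\end{align*}
By Jensen's inequality, replacing $\mu$ by an independent sample of size $n$ does not decrease the expectation. Swap corresponding entries of the two samples according to uniform signs $\sigma_t$, and then maximize over the two samples separately. The expectation is at most
\begin{align}\label{eq:offset}
\frac2n \E\Big[ \max_{f \in \mathcal{F}} \sum_t \Big( \sigma_t \phi(f(i_t)) - \frac12 |f(i_t)| \Big) \Big]
\leq \frac1n \E\Big[ \max_{f \in \mathcal{F}} \big( 3 \langle \sigma, f_S \rangle - \|f_S\|_1 \big) \Big].
\end{align}
Here we used the contraction inequality with an offset \cite{mz03}: for a $\kappa$-Lipschitz $\phi$ and any function $b$,
\begin{align*}
\E\Big[\sup_f \Big(b(f) + \sum_t \sigma_t \phi(f(i_t))\Big)\Big] \leq \E\Big[\sup_f \Big(b(f) + \kappa \sum_t \sigma_t f(i_t)\Big)\Big].
\end{align*}
In our case $\kappa = 3/2$.

Fix $S$ and a factorization $A_{j,i_t} = \langle g_j, v_t \rangle$ with $\|g_j\|_2 \leq \gamma'$ and $\|v_t\|_2 \leq 1$. Let $V$ have columns $v_t$, and put
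\begin{align*}
C = VV^\top, \qquad \theta = 9 \ln(2n), \qquad H = V^\top (\theta I + C)^{-1} V.
\end{align*}
By Eq.~\eqref{eq:ridge}, each row of $H$ has squared norm at most $1/(4\theta)$. By Hoeffding's inequality, $\|H\sigma\|_\infty > 1/3$ has probability at most $1/(2n)$. The maximum on the right of Eq.~\eqref{eq:offset} never exceeds $3n$, so this event adds at most $3/2$ to its expectation.

When $\|H\sigma\|_\infty \leq 1/3$, we have $3\langle \sigma, f_S \rangle - \|f_S\|_1 \leq 3 \langle \sigma, (I-H) f_S \rangle$. This bound is linear in $f$, so it is maximized at a row of $A$ or its negative. For row $j$, the vector $(I-H) V^\top g_j = \theta V^\top (\theta I + C)^{-1} g_j$ has norm at most $\gamma' \sqrt{\theta}/2$, by Eq.~\eqref{eq:ridge}. The expected maximum of these $2M$ sums of random signs is $O(\gamma' \sqrt{\theta \log(2M)})$.
\end{proof}

\begin{corollary}\label{cor:approx}
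Suppose that
\begin{itemize}
    \item $A \in \{0,1\}^{M \times N}$ is the incidence matrix of a range space, and one of its rows is $\one$;
    \item every submatrix with at most $m$ columns has discrepancy at most $\epsilon m$;
    \item $x \neq 0$ is given by a dynamic stream of length at most $L$.
\end{itemize}
Then a two-pass algorithm with $m \poly(\log(mMNL/\epsilon))$ bits outputs, with probability $0.99$, a list $Q$ of $O(m \log^4(mM))$ items from the support of $x$ such that
\begin{align*}
\Big\| \frac{Ax}{\|x\|_1} - \frac{1}{|Q|} \sum_{i \in Q} A_{*,i} \Big\|_\infty \leq \epsilon .
\end{align*}
\end{corollary}
\begin{proof}
Let $\mu = x/\|x\|_1$. By Part 2 of Lemma~\ref{lem:known} and Lemma~\ref{lem:gamma}, any $m$ columns of $A$ have $\gamma_2$ at most $\gamma = 2e\epsilon m(1+\ln m)$. The proof of Theorem~\ref{thm:formal} therefore applies with $J = \emptyset$ and $B = A$. We enlarge $T'$ and refine the rounding by constant factors, and take medians of $O(\log(2M))$ copies. With probability $0.998$, this gives $b \in \R^M$ with $\|b - A\mu\|_\infty \leq \epsilon/20$.

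In the first pass we also draw a list $S$ of $n' = Km$ items, where $K = \lceil C_2 \log^4(mM) \rceil$. Any $n'$ columns have $\gamma_2$ at most $\gamma \sqrt{K}$, as one sees by splitting them into $K$ groups and factoring the groups in orthogonal spaces. Apply Lemma~\ref{lem:reweight} and Markov's inequality, and round $w$ by Parts 3 and 4 of Lemma~\ref{lem:known}. With probability $0.998$, some sublist $Q$ of $S$ has
\begin{align*}
\Big\| A\mu - \frac{2}{n'} \sum_{i \in Q} A_{*,i} \Big\|_\infty = O\Big( \epsilon \log m \sqrt{\frac{\log(2Km) \log(2M)}{K}} \Big),
\end{align*}
which is at most $\epsilon/20$ when the constant $C_2$ is large.

The algorithm returns any sublist $Q$ for which $\frac{2}{n'} \sum_{i \in Q} A_{*,i}$ is within $\epsilon/10$ of $b$ in every coordinate. Such a vector is within $3\epsilon/20$ of $A\mu$. The row $\one$ gives $|2|Q|/n' - 1| \leq 3\epsilon/20$, so replacing $2/n'$ by $1/|Q|$ adds at most $3\epsilon/20$.
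\end{proof}

For halfspaces in $\R^d$, any $m$ points have discrepancy $O(m^{1/2 - 1/(2d)})$ \cite{m95}, and $M = O(N^d)$. Corollary~\ref{cor:approx} then applies with $m = O(\epsilon^{-2d/(d+1)})$.

\subsection{One Pass Is Not Enough}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
Suppose that
\begin{itemize}
    \item the items are the $N = \Delta^2$ points of $\{0,\dots,\Delta-1\}^2$, where $\Delta \geq 10^{10}$;
    \item $\epsilon \leq 10^{-7}/\sqrt{\Delta}$ and $L \geq \Delta^{29}$.
\end{itemize}
Then every one-pass dynamic streaming algorithm that answers each halfplane count with error $\epsilon\|x\|_1$, with probability $0.99$, uses $\Omega(\Delta)$ bits. This holds even if its random bits are free.
\end{theorem}

Taking $\Delta = \lfloor 10^{-14} \epsilon^{-2} \rfloor$ gives Theorem~\ref{thm:lower_informal}. The bound extends to larger grids and higher dimensions by restriction. The proof needs two lemmas. The first finds a subspace of small codimension that the algorithm can barely see. The second finds a direction in that subspace which changes a halfplane count by a large amount.

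Once its random bits are fixed, an $s$-bit algorithm is an automaton with at most $2^s$ states. We count any clock as part of the state, which costs $O(\log \Delta)$ bits on our streams, and we define the transitions arbitrarily on illegal streams.

\begin{lemma}\label{lem:hidden}
Suppose that
\begin{itemize}
    \item $X_1,\dots,X_k$ are independent and uniform in $\{\pm1\}^N$, and $G \sim \mathcal{N}(0,I_N)$ is independent of everything else;
    \item an $s$-bit algorithm reads $k$ blocks, where block $t$ inserts $X_t(i)+1$ copies of each item $i$ in a fixed order;
    \item $\Pi$ consists of its random bits and its states after all $k$ blocks;
    \item $Y = \tau G - \sum_t X_t$, where $\tau > 0$.
\end{itemize}
Then there is a subspace $W = W(\Pi)$ of $\R^N$ with $\E[\dim W] \leq 54s$ such that, conditioned on $\Pi$, every $v \perp W$ satisfies
\begin{align*}
\TV(Y, Y+v) \leq 4kN^{3/2}/\tau^3 + \|v\|_2/\sqrt{k}.
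\end{align*}
\end{lemma}
\begin{proof}
Condition on $\Pi$. The $X_t$ remain independent, and $X_t$ is uniform on the set $\mathcal{C}_t$ of sign vectors that cause the recorded transition. Let $\Sigma_t$ be its covariance and let $K_t = \ln(2^N/|\mathcal{C}_t|)$. The expectation of $K_t$ over $\Pi$ is a conditional entropy of the $t$-th state, so it is at most $s$. Put $\Sigma = \frac1k \sum_t \Sigma_t$, and let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$.

{\bf Proof of the dimension bound.}
Fix $t$, and let $\eta_i$ be the second moment of $\E[X_t(i) \mid X_t(1),\dots,X_t(i-1)]$. The chain rule and Pinsker's inequality give $\sum_i \eta_i \leq 2K_t$. If $c \in \R^N$ is supported on $[i]$ and $c_i = 1$, then $c^\top \Sigma_t c \geq 1 - \eta_i$ and $c^\top c \geq 1$. The $i$-th pivot in Gaussian elimination on $(\Sigma_t + I)/2$ is the minimum of its quadratic form over such $c$, so that pivot is at least $1 - \eta_i/2 \geq e^{-\eta_i}$. Hence $\ln\det((\Sigma_t+I)/2) \geq -2K_t$.

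Let $\nu_1,\dots,\nu_N$ be the eigenvalues of $(\Sigma+I)/2$. Their sum is at most $N$, and $\ln\det$ is concave, so
\begin{align*}
\sum_i (\nu_i - 1 - \ln \nu_i) \leq \frac2k \sum_t K_t .
\end{align*}
Every term on the left is nonnegative, and a term with $\nu_i \leq 3/4$ is at least $1/27$. Thus $\E[\dim W] \leq 54 s$.

{\bf Proof of the shift bound.}
We use Lindeberg's replacement argument. For a measurable $\Phi : \R^N \to [0,1]$, the function $y \mapsto \E[\Phi(y + \tau G)]$ has third derivative at most $\sqrt6 \|h\|_2^3/\tau^3$ in absolute value in direction $h$. This follows by differentiating the Gaussian density, since the third Hermite polynomial has second moment $6$.

The centered vector $X_t - \E[X_t]$ has norm at most $2\sqrt N$ and mean squared norm at most $N$, so its mean cubed norm is at most $2N^{3/2}$. For a centered Gaussian with covariance $\Sigma_t$, the corresponding bound is $3^{3/4} N^{3/2}$. By Taylor's theorem, replacing $X_t$ by a Gaussian with the same mean and covariance changes $\E[\Phi(Y)]$ by at most $2N^{3/2}/\tau^3$.

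So $Y$ is within distance $2kN^{3/2}/\tau^3$ of a Gaussian with covariance $k\Sigma + \tau^2 I$. Shifting this Gaussian by $v \perp W$ moves it by at most $\frac12 \|(k\Sigma + \tau^2 I)^{-1/2} v\|_2 \leq \|v\|_2/\sqrt k$. The triangle inequality gives the claim.
\end{proof}

For $\theta \in [0,1]$ and real $b$, define the digital line
\begin{align*}
\ell_{\theta,b} := \{ (u, \lfloor \theta u + b \rfloor \bmod \Delta) : u = 0,\dots,\Delta-1 \}.
\end{align*}
For $b \in [0,\Delta)$ it is the intersection of the grid with two disjoint strips, so its indicator is a signed sum of four halfplane indicators.

\begin{lemma}\label{lem:lines}
Suppose that
\begin{itemize}
    \item $\Delta \geq 10^{10}$, and $W$ is a subspace of functions on the grid with $\dim W \leq \Delta/10^4$;
    \item $T$ is a uniformly random set of $\Delta$ grid points;
    \item $\theta \in [0,1]$ and $b \in [0,\Delta)$ are uniform, and $T$, $\theta$, $b$ are independent;
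    \item $\ell = \ell_{\theta,b}$ and $\ell' = \ell_{\theta,b+1}$.
\end{itemize}
Then, with probability at least $0.9$, there is $v \perp W$ supported on $T \cup \ell \cup \ell'$ with $\|v\|_2 \leq 22\sqrt{\Delta}$ and $\sum_{i \in \ell} v_i \geq \Delta/3$.
\end{lemma}
\begin{proof}
Call a point $i$ good if some $\psi(i) \in \R^T$ with $\|\psi(i)\|_2 \leq 1$ satisfies $f(i) = \langle f_T, \psi(i) \rangle$ for all $f \in W$. Fix such a vector for each good point, and put $\psi(i) = 0$ for the other points, which we call bad. These choices depend only on $W$ and $T$.

{\bf Most points are good.}
The points of $T$ are good. For $i \notin T$, let $P$ be the orthogonal projection onto the restriction of $W$ to $T \cup \{i\}$. If $P_{i,i} \leq 1/2$, then $f(i)^2 \leq \frac12(f(i)^2 + \|f_T\|_2^2)$ for all $f \in W$. So $|f(i)| \leq \|f_T\|_2$, and $i$ is good. At most $2\dim W$ diagonal entries of $P$ exceed $1/2$. By symmetry, a uniform point is bad with probability at most $2 \cdot 10^{-4}$. Each point of $\ell$ is uniform in its column, so $\ell$ contains at most $2 \cdot 10^{-4} \Delta$ bad points in expectation.

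{\bf Adjacent lines have similar sums.}
Let $f$ be a real function on the grid, and write $\mathrm{e}(y) = \exp(2\pi \sqrt{-1}\, y)$. Expand the $\Delta$-periodic function $y \mapsto f(u, \lfloor y \rfloor \bmod \Delta)$ in $L_2$ as $\sum_{\omega \in \Z/\Delta} c_u(\omega) \mathrm{e}(\omega y)$. Then
\begin{align*}
\E_{\theta,b}\Big[ \Big( \sum_{i \in \ell} f(i) - \sum_{i \in \ell'} f(i) \Big)^2 \Big]
= & ~ \sum_{\omega \neq 0} |1 - \mathrm{e}(\omega)|^2 \, \E_\theta \Big[ \Big| \sum_u c_u(\omega) \mathrm{e}(\omega \theta u) \Big|^2 \Big] \\
\leq & ~ \sum_{\omega \neq 0} |1 - \mathrm{e}(\omega)|^2 \, \frac{\lceil |\omega| \rceil}{|\omega|} \sum_u |c_u(\omega)|^2 \\
\leq & ~ \frac{4\pi}{\Delta} \|f\|_2^2,
\end{align*}
where the first step is Parseval's identity in $b$, the second step extends the range of $\omega\theta$ to $\lceil |\omega| \rceil$ full periods, and the third step uses $|1 - \mathrm{e}(\omega)|^2 \leq \min\{4, 4\pi|\omega|\}$ and $\sum_{u,\omega} |c_u(\omega)|^2 = \|f\|_2^2/\Delta$.

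Let $D = \sum_{i \in \ell} \psi(i) - \sum_{i \in \ell'} \psi(i) \in \R^T$. Applying the bound to each coordinate of $\psi$ gives $\E[\|D\|_2^2] \leq 4\pi\Delta$.

{\bf Construction of $v$.}
We also have $\E[|T \cap \ell|] = 1$. By Markov's inequality, with probability at least $0.9$ the following all hold: at least half of $\ell$ is good, $\|D\|_2 \leq 20\sqrt\Delta$, and $|T \cap \ell| \leq 25$. Extend $D$ by zero outside $T$ and define
\begin{align*}
v := \sum_{i \in \ell \text{ good}} e_i - \sum_{i \in \ell' \text{ good}} e_i - D .
\end{align*}
The definition of $\psi$ gives $v \perp W$. The lines $\ell$ and $\ell'$ are disjoint, so $\|v\|_2 \leq \sqrt{2\Delta} + 20\sqrt\Delta$ and $\sum_{i \in \ell} v_i \geq \Delta/2 - 100\sqrt\Delta \geq \Delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a correct algorithm uses $s$ bits with $540 s \leq \Delta/10^4$. Set $\tau = \Delta^{10}$, $R = 2\Delta^{13}$ and $k = R^2$.

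{\bf The stream.}
Draw $T, \ell, \ell'$ as in Lemma~\ref{lem:lines}, and let $a$ be the indicator of $\ell$. Let $Z$ vanish outside $T \cup \ell \cup \ell'$. On this set, its coordinates are independent with density $2\sin^2(\pi z)$ on $[0,1]$. Independently, feed the algorithm the $k$ blocks of Lemma~\ref{lem:hidden}. Then add the integer vector
\begin{align}\label{eq:last}
\lfloor RZ + \tau\Delta \one + Y \rfloor - k\one,
\end{align}
changing one coordinate at a time, monotonically. The final vector is $x = \lfloor RZ + \tau\Delta\one + \tau G \rfloor$.

With probability at least $0.99$ we have $\|G\|_\infty \leq \Delta$. In that case the vector is nonnegative throughout the stream, $\|x - RZ\|_1 \leq 2\tau\Delta N = R$, and $\|x\|_1 \leq 4\Delta R$. The length of the stream is at most $4kN + 4\Delta R \leq \Delta^{29}$. So four halfplane queries estimate $R\langle a,Z \rangle$ to within $R(16\epsilon\Delta+1)$, with probability at least $0.95$ overall.

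{\bf A shift that the algorithm cannot detect.}
By Markov's inequality, $\dim W(\Pi) \leq 540s$ with probability at least $0.9$. The vector $v$ of Lemma~\ref{lem:lines} therefore exists with probability at least $0.8$. Condition on such an outcome of $(\Pi,T,\theta,b)$, and let $h = v/(10^4\sqrt\Delta)$. Then
\begin{align}\label{eq:gap}
\|h\|_2 \leq 0.0022, \qquad \langle a,h \rangle \geq \frac{\sqrt\Delta}{3 \cdot 10^4} > 2(16\epsilon\Delta + 1).
\end{align}
Let $q(z)$ be the conditional probability that the estimate is within $R(16\epsilon\Delta+1)$ of $R\langle a,z \rangle$, when $z$ is used in place of $Z$ in Eq.~\eqref{eq:last}. Under our conditioning, the estimate is a function of $Rz + Y$. By Lemma~\ref{lem:hidden}, replacing $z$ by $z+h$ changes its distribution by at most $16/\Delta + 0.0022 \leq 0.01$. By Eq.~\eqref{eq:gap}, the two target intervals are disjoint. Hence
\begin{align*}
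q(z) + q(z+h) \leq 1.01 \quad \text{for all } z .
\end{align*}

Let $p$ be the density of $Z$ on the coordinates in $T \cup \ell \cup \ell'$. The function $\sqrt p$ is Lipschitz, and its partial derivatives are orthogonal in $L_2$, each with norm $\pi$. Therefore
\begin{align*}
\TV(Z,Z+h) \leq \big\|\sqrt{p(\cdot)} - \sqrt{p(\cdot - h)}\big\|_{L_2} \leq \pi \|h\|_2 \leq 0.01 .
\end{align*}
It follows that $2\E[q(Z)] \leq \E[q(Z)] + \E[q(Z+h)] + 0.01 \leq 1.02$. The overall success probability is then at most $0.8 \cdot 0.51 + 0.2 < 0.95$, a contradiction.
\end{proof}

\section{Conclusion}

For every family of bounded linear queries with additive error, two passes over a dynamic stream match the best static sketch up to logarithmic factors. Halfplanes show that one pass does not. For nonnegative queries with relative error, logarithmically many passes suffice. Both algorithms accumulate one feature vector per item, as streaming attention does, with the features built from a sample.

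Three questions remain. Our reductions bound the memory kept between updates, and not the time or scratch space needed to compute a feature vector, so efficient versions for specific families are open. We do not know whether a constant number of passes always suffices for relative error. Finally, our lower bound uses polynomially large multiplicities, and we have not proved it for streams in which every point is present at most once.

\end{document}
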